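\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\FF{\mathbb{F}}
\def\eps{\varepsilon}
\def\dd{{\rm d}}

\begin{document}
\title{On Efficient On-line Estimation of a Time-Varying Coefficient of a Hidden Gaussian System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a partially observed linear Gaussian system with small noises in which one of the two drift coefficients is an unknown function of time from a Sobolev class of integer order. The estimators must be estimator-processes: at each moment they use only the past observations. For the mean square error, integrated outside a vanishing learning interval, we find the exact local asymptotic minimax constant for each coefficient. We also find it for the relative error of adaptive filtering when the coefficient of the state equation is unknown. The constants are attained without knowledge of the radius of the class, and with only an upper bound on the smoothness. The same is proved for tracking a derivative of any order of a signal in white noise. The adaptation rests on an oracle inequality which combines on-line an arbitrary finite bank of filters, although their errors are never observed.
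\end{abstract}

\section{Introduction}

Suppose that we observe the first component of the system
\begin{align}
\dd X_t&=f(t)Y_t\,\dd t+\eps\sigma(t)\,\dd W_t,\qquad X_0=0,\label{1}\\
\dd Y_t&=a(t)Y_t\,\dd t+\eps b(t)\,\dd V_t,\qquad Y_0=y_0>0,\label{2}
\end{align}
on $[0,T]$, where $W$ and $V$ are independent Wiener processes and $\eps\to0$. An {\it estimator-process} is a progressively measurable process whose value at time $t$ depends only on $X^t=(X_s,\,0\le s\le t)$.

Kutoyants and Zhou \cite{KZ} treated the case where $f$ and $a$ are known up to a scalar parameter. After a learning interval $[0,\tau]$, $\tau=\eps^\delta$, they obtain asymptotically efficient estimator-processes for this parameter and for the conditional expectation $m_t=\Ex(Y_t|X^t)$. Adaptive filters for other parametric models are given in \cite{K23}, \cite{K25}.

We ask what efficiency means, and how to reach it, when the function $a(\cdot)$ or $f(\cdot)$ itself is unknown. For estimators which see the whole trajectory, the exact minimax risk on Sobolev balls in white noise is due to Pinsker \cite{P80}, and it is attained adaptively \cite{EP}, \cite{CT}. Such estimators use the future and cannot serve as filters. For estimator-processes, the optimal {\it rates} for a smooth signal and its derivatives were obtained by Chow, Khasminskii and Liptser \cite{CKL}; see also \cite{KL}. Goldentayer and Liptser \cite{GL} optimized the gain within their family of filters of Kalman type.

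The closest exact results concern minimax linear filtering and extrapolation \cite{YJ}, \cite{Poor}, \cite{GP}, and the relation between causal estimation of the observed signal and channel capacity \cite{NW}. On-line methods of adaptation \cite{CBL}, \cite{MW} apply when the target is itself observed with noise. To our knowledge, neither the exact risk of estimator-processes nor sharp adaptation was known for a hidden quantity such as $a(t)$.

Our main result is the following. Let $f$ be known, continuous and nonvanishing, let $\sigma$ be continuous and positive, and let $b$ be bounded. Let $a$ vary in a small uniform neighbourhood of a function $a_0\in W_2^k$, subject to $\int_0^T[(a-a_0)^{(k)}]^2\dd t\le L$, where $k\ge1$ is an integer. Define $\Sigma$ and $c>0$ by
\begin{align*}
\Sigma=\int_0^T\frac{\sigma(t)^2}{f(t)^2(y^0_t)^2}\,\dd t,\qquad y^0_t=y_0e^{\int_0^ta_0(s)\dd s},\qquad c\arctan c=k .
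\end{align*}
If $\delta<3/(2k+3)$, then the local minimax value of $\Ex\int_\tau^T(\hat a_t-a(t))^2\dd t$ over all estimator-processes $\hat a$ is asymptotically
\begin{align}
\frac{2k+3}{3}\left[L(1+c^2)\right]^{\frac{3}{2k+3}}
\left[\frac{2k+6(k+1)c^2}{3\pi(2k+3)}\,\eps^2\Sigma\right]^{\frac{2k}{2k+3}}.\label{3}
\end{align}
It is attained by an estimator-process which uses only $f,\eps,\delta$ and an upper bound on $k$. If $\delta>3/(2k+3)$, even the rate in \eqref{3} is unattainable. Theorem \ref{T3} also gives the exact constants for the adaptive filter and for unknown $f$. Theorem \ref{T2} gives the constant for tracking a derivative of any order on a Sobolev class.

The construction has two stages. We first solve a minimax problem for one-sided kernels. For the observed signal itself this stationary game goes back to Yovits and Jackson \cite{YJ}, and we do not claim its value as new. We then combine the kernel estimators on-line. The error of a filter at time $t$ is measured, with a short delay, against an estimator built from the observations just {\it after} $t$, and this is repeated on all dyadic time scales. The resulting Theorem \ref{T1} holds for arbitrary filters and an arbitrary square integrable hidden input.

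\section{Preliminary estimators}

Fix an integer $j\ge0$ and consider the {\it tracking model}
\begin{align}
\dd X_t=S_t\,\dd t+\eps\sigma(t)\,\dd W_t,\qquad
\dd S^{(j-1)}_t=F_t\,\dd t+\eps b(t)\,\dd V_t .\label{4}
\end{align}
For $j=0$ the second equation is replaced by $S=F$, and we put $b=0$. The initial values of $S,\dots,S^{(j-1)}$ are fixed numbers which our kernel estimators do not use. The functions $\sigma$ and $b$ are deterministic and bounded. The target $F$ satisfies $\Ex\int_0^TF_t^2\dd t<\infty$ and is progressively measurable for a filtration $({\cal F}_t)$ in which $(W,V)$ is a Wiener process. After division by $f$, the system \eqref{1}--\eqref{2} has this form both with $j=0$, $F=Y$ and with $j=1$, $F=aY$.

Throughout, $\tau=\eps^\delta$ with $0<\delta<1$, $\lambda=\ln(1/\eps)$, and $\eps$ is so small that $\lambda>1$ and $2\tau<T$. The $L_2$ norm of a function is $|\cdot|_2$, and $\hat\varphi(p)=\int e^{-pt}\varphi(t)\dd t$. Given a weight $w\ge0$, we put
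$$\|u\|^2=\Ex\int_\tau^Tw_t\,u_t^2\,\dd t .$$

Let $\varphi\in{\cal C}_0^\infty$, $0<h\le1$ and $\varphi_h(u)=h^{-1}\varphi(u/h)$. If the support of $\varphi_h(t-\cdot)$ lies in $[0,T]$, integration by parts gives
\begin{align}
Z(\varphi,h,t)&\equiv\int\varphi_h^{(j)}(t-s)\,\dd X_s=(\varphi_h*F)_t+N(\varphi,h,t),\label{5}\\
N(\varphi,h,t)&=\eps\int\varphi_h^{(j)}(t-s)\sigma(s)\,\dd W_s+\eps\int\varphi_h(t-s)b(s)\,\dd V_s .\nonumber
\end{align}
The variable $N$ is centered Gaussian with variance at most $C\eps^2h^{-2j-1}$.

Suppose that $\varphi$ and a bounded function $g$ are supported in $[0,R]$ and that $1-\hat\varphi(p)=p^k\hat g(p)$. Then for $F\in W_2^k$ and $t\ge Rh$
\begin{align}
F_t-(\varphi_h*F)_t=h^k\,(g_h*F^{(k)})_t .\label{6}
\end{align}

Fix an integer $r$, the upper bound on the smoothness. Fix also $\psi\in{\cal C}_0^\infty(0,1)$ with $\int\psi=1$ and $\int u^i\psi(u)\dd u=0$ for $1\le i\le r$. For $1\le k\le r$, Taylor's formula gives \eqref{6} for $\psi$, with a function $g=g^\psi$ supported in $[0,1]$ and satisfying $\hat g^\psi(0)=0$. Put $\check\psi(u)=\psi(-u)$ and introduce two preliminary estimators
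\begin{align*}
\bar F(h,t)=Z(\psi,h,t),\qquad \Lambda(h,t)=Z(\check\psi,h,t).
\end{align*}
The first uses the observations on $[t-h,t]$, the second those on $[t,t+h]$. For $h\le\tau$ their biases are measured by
\begin{align*}
B(h)=\Big(\Ex\int_\tau^T(\psi_h*F-F)_t^2\,\dd t\Big)^{1/2}+\Big(\Ex\int_\tau^{T-h}(\check\psi_h*F-F)_t^2\,\dd t\Big)^{1/2}.
\end{align*}

We call an adapted process $\eta$ {\it regular} if $\Ex\eta_t^2\le C$ and $\Ex(\eta_t-\eta_s)^2\le C|t-s|$. Adding $\eps\eta$ to the target changes the bias of any compactly supported kernel of integral one by $O(\eps\sqrt h)$ in mean square. Hence for a target $F+\eps\eta$ with deterministic $F\in W_2^k$
\begin{align}
B(h)\le C\big(h^k|F^{(k)}|_2+\eps\sqrt h\,\big).\label{7}
\end{align}

\section{Kernel estimator-process}

Put $\beta=k+j$ and $n=2\beta+1$. With a real monic polynomial $q$ of degree $j$ we associate
\begin{align}
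U(\omega)=\ln^+\frac{|q(i\omega)|^2}{\omega^{2\beta}},\qquad
\Phi(p)=\exp\Big\{\frac1{2\pi}\int\frac{U(\omega)}{p-i\omega}\,\dd\omega\Big\}.\label{8}
\end{align}
The function $U$ is even, integrable and compactly supported. By the Poisson formula, $|\Phi|\ge1$ for ${\rm Re}\,p>0$, and the boundary values satisfy $|\Phi(i\omega)|^2=e^{U(\omega)}$. Near infinity $\Phi$ is analytic and
\begin{align}
\ln\Phi(p)=\sum_{m\ge0}\frac{(-1)^m\mu_m}{p^{2m+1}},\qquad \mu_m=\frac1{2\pi}\int\omega^{2m}U(\omega)\,\dd\omega .\label{9}
\end{align}
We require that
\begin{align}
p^j\Phi(p)=q(p)+O(1/p),\qquad p\to\infty .\label{10}
\end{align}
This is a system of $j$ equations for the $j$ coefficients of $q$. For a solution, define
\begin{align}
\ell&=\ell_{k,j}=\frac1{2\pi}\int\big(|q(i\omega)|^2-\omega^{2\beta}\big)^+\dd\omega,\nonumber\\
{\cal R}_{k,j}(L,\Sigma)&=\frac{n}{2j+1}\,L^{\frac{2j+1}{n}}\,(\ell\,\Sigma)^{\frac{2k}{n}}.\label{11}
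\end{align}
Theorem \ref{T2} will show that $\ell$ does not depend on the choice of the solution. The cases $j=0,1$ are solved explicitly in Section 6.

For $A>0$, let $\xi$ be a centered stationary Gaussian process with spectral density $\varrho_A/(2\pi)$, where $\varrho_A=\min(e^U-1,A)$. Let $e_A$ be the conditional variance of $\xi^{(j)}(t)$ given the observations
\begin{align}
\dd\tilde X_s=\xi(s)\,\dd s+\dd\tilde W_s,\qquad -\infty<s\le t,\label{12}
\end{align}
where the Wiener process $\tilde W$ is independent of $\xi$.

\begin{proposition}\label{P1}
Let $j\ge0$ and $1\le k\le r$. The system \eqref{10} has a solution. For any solution we have $\ell>0$, and with $v=2k\ell/(2j+1)$ the following hold.
\begin{enumerate}
\item $\liminf_{A\to\infty}e_A\ge v+\ell$.
\item There are $\varphi_m\in{\cal C}_0^\infty(0,R_m)$ and bounded functions $g_m$ supported in $[0,R_m]$ such that $1-\hat\varphi_m=p^k\hat g_m$ and, as $m\to\infty$,
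\begin{align*}
\limsup_m\,\sup_\omega|\hat g_m(i\omega)|\le1,\qquad \hat g_m(0)\to0,\qquad |\varphi_m^{(j)}|_2^2\to v .
\end{align*}
\end{enumerate}
\end{proposition}
{\bf Proof.} {\it Existence.} For $j=0$ take $q=1$. For $j\ge1$ consider the convex compact set of polynomials $q=p^j+\sum_{i=1}^jq_ip^{j-i}$ with $|q_i|\le K^i$, where $K\ge2^j$. On it $|q(i\omega)|\le(K+|\omega|)^j$. Hence $U(\omega)=0$ for $|\omega|\ge K$, and
$$U(\omega)\le2\beta\ln^+(K_1/|\omega|),\qquad K_1=(2K)^{j/\beta}.$$
Therefore $\mu_m\le CK_1^{2m+1}$, and for $i\le j$ the coefficient of $p^{-i}$ in $\Phi$ is at most $CK_1^i$ in modulus. Since $j<\beta$, this does not exceed $K^i$ for large $K$. So the map which sends $q$ to the polynomial part of $p^j\Phi$ preserves our set. It is continuous by dominated convergence, and Brouwer's theorem gives a solution.

\medskip
{\it The transfer function.} Put
\begin{align*}
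H(p)=p^j-\frac{q(p)}{\Phi(p)},\qquad v=\frac1{2\pi}\int|H(i\omega)|^2\dd\omega .
\end{align*}
We show below that this $v$ equals $2k\ell/(2j+1)$. By \eqref{10} and $|\Phi|\ge1$, we have $|H(p)|\le C/(1+|p|)$ in the right half-plane. Thus $H$ belongs to the Hardy space ${\cal H}^2$ there. By \eqref{8},
\begin{align}
|(i\omega)^j-H(i\omega)|=\min\big(|q(i\omega)|,|\omega|^\beta\big).\label{13}
\end{align}
In particular $H\ne0$, so $v>0$.

\medskip
{\it Assertion 1.} We use Wiener's factorization; for $j=0,1$ compare \cite{YJ}, \cite{Sn}. Define $\Phi_A$ by \eqref{8} with $U_A=\ln(1+\varrho_A)$ in place of $U$. It is bounded in the right half-plane. Let $q_A$ be the polynomial part of $p^j\Phi_A$, and put $H_A=p^j-q_A/\Phi_A\in{\cal H}^2$.

Estimate $\xi^{(j)}$ by the causal filter with transfer function $H_A$. Up to the factor $2\pi$, the cross spectral density of its error and the observations is
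\begin{align*}
(p^j-H_A)\varrho_A-H_A=q_A(p)\Phi_A(-p)-p^j,\qquad p=i\omega .
\end{align*}
The right side is analytic for ${\rm Re}\,p<0$ and bounded on bounded subsets of this half-plane. By \eqref{9}, $\Phi_A(-p)=1/\Phi_A(p)$ near infinity, so there it equals $-H_A(p)=O(1/p)$. It therefore lies in the Hardy space of the left half-plane, which is orthogonal to ${\cal H}^2$. Hence the error is independent of the past observations, and
\begin{align*}
e_A=\frac1{2\pi}\int\Big[|H_A(i\omega)|^2+|q_A(i\omega)|^2\frac{\varrho_A(\omega)}{1+\varrho_A(\omega)}\Big]\dd\omega .
\end{align*}

As $A\to\infty$ we have $U_A\uparrow U$. So $q_A\to q$ by \eqref{9}--\eqref{10}, and $H_A\to H$ in the open half-plane. By Fatou's lemma on vertical lines, the lower limit of the first term is at least $v$. The second term tends to $(2\pi)^{-1}\int|q|^2(1-e^{-U})\,\dd\omega=\ell$. This gives $\liminf e_A\ge v+\ell$.

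Note also that
\begin{align}
\Ex\,\xi^{(\beta)}(0)^2=\frac1{2\pi}\int\omega^{2\beta}\varrho_A(\omega)\,\dd\omega\le\ell .\label{14}
\end{align}
By \eqref{13} and \eqref{14}, the causal filter $h^{-j}H(hp)$ has mean square error at most $vh^{-2j-1}+\ell h^{2k}$. This quantity is therefore at least $v+\ell$ for every $h>0$. Its derivative at $h=1$ must vanish, whence $(2j+1)v=2k\ell$ and $\ell>0$.

\medskip
{\it Assertion 2.} The function $G=q/(p^\beta\Phi)=p^{-k}-p^{-\beta}H$ is the ratio of a bounded analytic function and the outer function $p^\beta/(1+p)^\beta$. Its boundary values have modulus at most one by \eqref{13}. By Smirnov's maximum principle \cite[Theorem 2.11]{Du}, such a ratio is bounded by the supremum of its boundary values, so $|G|\le1$ in the half-plane. Since $G=O(p^{-k})$ at infinity, $G\in{\cal H}^2$.

Let $d$ be the function with $\hat d=G-\hat g^\psi$. It vanishes on the negative half-line, and $p^\beta\hat d=p^j\hat\psi-H$. Hence
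$$d\in W_2^\beta(\mathbb R),\qquad |\psi^{(j)}-d^{(\beta)}|_2^2=v .$$
We make three changes of $d$, each arbitrarily small in $W_2^\beta$.

First, $d_1(t)=e^{-\kappa t}d(t)$ is integrable, and on the imaginary axis
$$|\hat g^\psi+\hat d_1|=|G(p+\kappa)+\hat g^\psi(p)-\hat g^\psi(p+\kappa)|\le1+C\kappa .$$
Second, put $\hat d_2=p\,\hat d_1/(p+\kappa')$. Then $d_2$ is integrable and $\hat d_2(0)=0$. Since $|\hat g^\psi(i\omega)|\le C|\omega|$,
$$|\hat g^\psi+\hat d_2|=\Big|\frac{p\,(\hat g^\psi+\hat d_1)+\kappa'\hat g^\psi}{p+\kappa'}\Big|\le1+C\kappa+C\kappa' .$$
Third, by a shift, a truncation and a smoothing we approximate $d_2$ in both $L_1$ and $W_2^\beta$ by a function $d_3\in{\cal C}_0^\infty(0,\infty)$.

The pairs $\varphi=\psi-d_3^{(k)}$, $g=g^\psi+d_3$ form the required sequence. \hfill$\square$

\bigskip
The following {\it Conditions} ${\mathscr A}$ describe the minimax problem.

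${\mathscr A}_1.$ {\it The functions $\sigma$ and $w$ are deterministic, continuous and positive on $[0,T]$, and $b$ is bounded.}

${\mathscr A}_2.$ {\it For an integer $1\le k\le r$, a function $F^0\in W_2^k$ and numbers $L,\nu>0$, the target belongs to}
$$\FF=\Big\{F\in W_2^k:\ \sup_t|F_t-F^0_t|\le\nu,\quad\int_0^Tw_t\big[(F-F^0)_t^{(k)}\big]^2\dd t\le L\Big\}.$$

${\mathscr A}_3.$ {\it The learning interval satisfies $0<\delta<1$ and $j\delta<(2j+1)/n$.}

\medskip
We put
$$\Sigma=\int_0^Tw_t\,\sigma(t)^2\dd t,\qquad h_\eps=(\eps^2\ell\,\Sigma/L)^{1/n}.$$
Then
\begin{align}
\eps^2h_\eps^{-2j-1}\Sigma=\frac L\ell\,h_\eps^{2k},\qquad
\frac{v+\ell}{\ell}\,Lh_\eps^{2k}={\cal R}_{k,j}(L,\Sigma)\,\eps^{4k/n}.\label{15}
\end{align}
Condition ${\mathscr A}_3$ says that $\eps\tau^{-j}$ is smaller than $h_\eps^k$ by a positive power of $\eps$.

Define the {\it kernel estimator-process}
\begin{align}
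\tilde F^{k,m,h}_t=\begin{cases}Z(\varphi_m,h,t),&t\ge R_mh,\\ \bar F\big(\min(t,h/\lambda),t\big),&t<R_mh,\end{cases}\qquad \tau\le t\le T.\label{16}
\end{align}

\begin{proposition}\label{P2}
Under the conditions ${\mathscr A}$, if $h/h_\eps\to1$, then
\begin{align*}
\limsup_{m\to\infty}\,\limsup_{\eps\to0}\,\sup_{F\in\FF}\eps^{-4k/n}\|\tilde F^{k,m,h}-F\|^2\le{\cal R}_{k,j}(L,\Sigma).
\end{align*}
The same holds if the target is $F+\eps\eta$ with $\eta$ uniformly regular.
\end{proposition}
{\bf Proof.} Fix $m$ and write $g=g_m$, $u=(F-F^0)^{(k)}$. Derivatives are extended by zero outside $[0,T]$.

On $[R_mh,T]$, the weighted integral of the variance is
$$\eps^2h^{-2j-1}\big(\Sigma\,|\varphi_m^{(j)}|_2^2+o(1)\big).$$
The bias is given by \eqref{6}. By the uniform continuity of $\sqrt w$ and Plancherel's theorem, uniformly on $\FF$,
\begin{align*}
|\sqrt w\,(g_h*u)|_2\le|g_h*(\sqrt w\,u)|_2+o(1)\,|u|_2\le\sqrt L\,\sup_\omega|\hat g(i\omega)|+o(1).
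\end{align*}
For the fixed center, $g_h*(F^0)^{(k)}\to\hat g(0)(F^0)^{(k)}$ in $L_2$.

On $[\tau,R_mh]$, the bias is at most $C(h/\lambda)^{k-1}\int_{t-h/\lambda}^t|F^{(k)}_s|\dd s$. Its $L_2$ norm is $O(h^k/\lambda^k)$. The integral of the variance over this interval is at most
$$C\eps^2\lambda^{2j+1}(\tau^{-2j}+h^{-2j})=o(h^{2k}).$$

The result now follows from Proposition \ref{P1} and \eqref{15}. The term $\eps\eta$ changes the norm of the error by $O(\eps)=o(h^k)$. \hfill$\square$

\section{Adaptive estimator-process}

Let $\tilde F^1,\dots,\tilde F^M$ be arbitrary estimator-processes, called the {\it bank}. In this section the weight $w$ may itself be an estimator-process, with $0\le w_t\le\bar w$ for a known constant $\bar w$.

We use four known devices: exponential weights \cite{CBL}, interlacing to absorb a delay \cite{WO}, confidence intervals at a sequence of bandwidths \cite{GN}, and validation by one-sided kernels, in the spirit of \cite{HY}. The difficulty is that for $j\ge1$ the right bandwidth for validation is also unknown. We therefore pass through all bandwidths, from coarse to fine, so that a step which is too fine does almost no harm.

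Let $h_l=2^{-l}\tau$, $l=0,\dots,l_*$, where $\eps\le h_{l_*}<2\eps$. Put
$$\Delta_l=\lambda\,\eps\,h_l^{-j-1/2}.$$
For a process $u$, let $(\Pi_lu)_t$ be the point of the interval $[\bar F(h_l,t)-\Delta_l,\bar F(h_l,t)+\Delta_l]$ nearest to $u_t$.

Start from $F^{[-1]}=0$. Given $F^{[l-1]}$, form the candidates and their initial weights
\begin{align*}
u^0&=\Pi_lF^{[l-1]},&\pi^0&=1-\eps^{2j+2},\\
u^i&=\Pi_l\tilde F^i,&\pi^i&=\eps^{2j+2}/M,\qquad 1\le i\le M.
\end{align*}
Cut $[\tau,T]$ into blocks $J_s=[\tau+sh_l,\tau+(s+1)h_l)\cap[\tau,T]$, $s=0,1,\dots$, and put
\begin{align*}
D_s(u)=\frac1{8\bar w\Delta_l^2h_l}\int_{J_s}w_t\,(u_t-\bar\Lambda_t)^2\,\dd t,\qquad \bar\Lambda=\Pi_l\Lambda(h_l,\cdot).
\end{align*}
The weights and the new estimator are given by the recurrence
\begin{align}
\pi_0^i=\pi_1^i=\pi^i,\qquad
\pi^i_{s+2}=\frac{\pi_s^i\,e^{-D_s(u^i)}}{\sum_{i'}\pi_s^{i'}e^{-D_s(u^{i'})}},\qquad
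F_t^{[l]}=\sum_{i=0}^M\pi_s^i\,u_t^i,\quad t\in J_s .\label{17}
\end{align}
The numbers $D_s(u^i)$ are known at the beginning of $J_{s+2}$, so $F^{[l]}$ is an estimator-process. The {\it adaptive estimator-process} is $F^\star=F^{[l_*]}$. It uses neither $\sigma$ nor $b$.

\begin{theorem}\label{T1}
In the model \eqref{4}, for any bank, any target and every $l\le l_*$,
\begin{align}
\|F^\star-F\|\le\min_{i}\|\tilde F^i-F\|+\sqrt{\bar w}\,\Big(5\sum_{l'=l}^{l_*}B(h_{l'})+C\eps h_l^{-j}\lambda\sqrt{\lambda+\ln M}\Big).\label{18}
\end{align}
Here $C$ depends only on $j,\psi,T$ and the bounds of $\sigma$ and $b$.

In particular, suppose that $\ln M=O(\lambda)$ and $B(h)\le C(h^\alpha+\eps\sqrt h)$, where $\alpha>0$ and $\alpha+j\ge1$. Then
\begin{align}
\|F^\star-F\|\le\min_i\|\tilde F^i-F\|+C\sqrt{\bar w}\,\lambda^{3/2}\big(\eps^{\frac{\alpha}{\alpha+j}}+\eps\tau^{-j}\big).\label{19}
\end{align}
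\end{theorem}
{\bf Proof.} We may take $\bar w=1$. Fix a level $l$ and omit its index from $h,\Delta,\Pi$. The values $\Lambda_t=\Lambda(h,t)$ with $t>T-h$ are never used in computing $F^{[l]}$ on $[\tau,T]$. For the proof we set them equal to $F_t$.

The processes $u^i$ and $\bar\Lambda$ lie in one band of width $2\Delta$, so $D_s\le1/2$ on the convex hull of the candidates. In a Hilbert space the function $e^{-|x|^2}$ is concave on the ball $|x|^2\le1/2$. Therefore
$$e^{-D_s(F^{[l]})}\ge\sum_i\pi_s^i\,e^{-D_s(u^i)}.$$
Multiply these inequalities over even $s$, and separately over odd $s$. By \eqref{17}, each product of right sides equals $\sum_i\pi^i\exp\{-\sum_sD_s(u^i)\}$, with the inner sum over the same indices. Keeping one term of the outer sum, we obtain for every $i$ and every trajectory
\begin{align}
\int_\tau^Tw_t(F^{[l]}_t-\bar\Lambda_t)^2\dd t\le\int_\tau^Tw_t(u^i_t-\bar\Lambda_t)^2\dd t+\gamma_i^2,\qquad
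\gamma_i^2=16\Delta^2h\ln\frac1{\pi^i}.\label{20}
\end{align}

According to \eqref{5}, write $\bar F=F+b^-+N^-$ and $\Lambda=F+b^++N^+$. Here $b^\pm$ are the biases and $N^\pm$ the noises, with $b^+=N^+=0$ after $T-h$. The variances of $N^\pm_t$ are at most $C\Delta^2/\lambda^2$, and $\Delta\le\lambda\eps^{1/2-j}$. Hence
$$\Ex\big[(|N_t^\pm|-\Delta/2)^+\big]^2\le C\Delta^2e^{-\lambda^2/C}\le C\eps^4 .$$
Since $|\Pi u-u|=(|u-\bar F|-\Delta)^+$, it follows that
\begin{align}
\|\Pi F-F\|\le B(h)+C\eps^2,\qquad\|\bar\Lambda-\Lambda\|\le B(h)+C\eps^2 .\label{21}
\end{align}
Thus $\bar\Lambda=F+N^++Q$ with $\|Q\|\le2B(h)+C\eps^2$.

We have the identity
\begin{align*}
&(F^{[l]}-\bar\Lambda)^2-(u^i-\bar\Lambda)^2\\
&\qquad=(F^{[l]}-F)^2-(u^i-F)^2-2(F^{[l]}-u^i)(N^++Q).
\end{align*}
The variable $w_t(F^{[l]}_t-u^i_t)$ is bounded and ${\cal F}_t$-measurable, while $N_t^+$ is a Wiener integral over $[t,t+h]$. Their product has mean zero.

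Put $x=\|F^{[l]}-F\|$ and $x_i=\|u^i-F\|$; both are finite. Taking expectations in \eqref{20} gives
$$x^2\le x_i^2+2(x+x_i)\|Q\|+\gamma_i^2 .$$
Equivalently, $(x-\|Q\|)^2\le(x_i+\|Q\|)^2+\gamma_i^2$. So $x\le x_i+2\|Q\|+\gamma_i$.

The projection $\Pi$ does not increase distances, so by \eqref{21} we have $\|\Pi u-F\|\le\|u-F\|+B(h)+C\eps^2$ for every $u$. Moreover $\gamma_0\le C\eps^2\lambda$, and $\gamma_i\le C\eps h^{-j}\lambda\sqrt{\lambda+\ln M}$ for $i\ge1$. We arrive at
\begin{align*}
\|F^{[l]}-F\|&\le\min_i\|\tilde F^i-F\|+5B(h_l)+C\eps h_l^{-j}\lambda\sqrt{\lambda+\ln M},\\
\|F^{[l]}-F\|&\le\|F^{[l-1]}-F\|+5B(h_l)+C\eps^2\lambda .
\end{align*}
Use the first inequality at level $l$ and the second at each of the at most $C\lambda$ later levels. This proves \eqref{18}. For \eqref{19}, take $h_l$ within a factor two of $\min(\tau,\eps^{1/(\alpha+j)})$. \hfill$\square$

\bigskip
The {\it standard bank} consists of the processes \eqref{16} with $k\le r$, $m\le\lambda$ and $h=(1+1/\lambda)^{-i}\ge\eps$, $i=0,1,\dots$. It has $O(\lambda^3)$ members.

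\section{On efficient estimation}

\begin{theorem}\label{T2}
Let the conditions ${\mathscr A}$ hold, and let $F^\star$ be built from the standard bank. Then
\begin{align*}
\lim_{\eps\to0}\,\inf_{\hat F}\,\sup_{F\in\FF}\eps^{-4k/n}\|\hat F-F\|^2
=\lim_{\eps\to0}\,\sup_{F\in\FF}\eps^{-4k/n}\|F^\star-F\|^2={\cal R}_{k,j}(L,\Sigma),
\end{align*}
where the infimum is over all estimator-processes. The construction of $F^\star$ does not involve $k,L,\nu,F^0,\sigma$ or $b$.

If ${\mathscr A}_1,{\mathscr A}_2$ hold and $j\delta>(2j+1)/n$, then the first limit is infinite.
\end{theorem}
{\bf Proof.} {\it Upper bound.} By \eqref{7}, the inequality \eqref{19} holds with $\alpha=k$, uniformly on $\FF$. Its remainder is $o(\eps^{2k/n})$, by ${\mathscr A}_3$ and because $k/(k+j)>2k/n$. For each fixed $m$ the bank eventually contains $\tilde F^{k,m,h}$ with $h/h_\eps\to1$. It remains to apply Proposition \ref{P2}.

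\medskip
{\it Lower bound.} As in Pinsker's method, we use a Gaussian prior. Fix $A$ and $\chi\in{\cal C}_0^\infty(0,T)$ with $0\le\chi\le\sigma$. Put $h=h_\eps$ and
\begin{align}
z_t=\eps h^{-1/2}\chi(t)\,\xi(t/h),\qquad F=F^0+z^{(j)},\label{22}
\end{align}
where $\xi$ is the process in \eqref{12}, independent of the noises. Note that $\eps h^{-1/2}=h^\beta\sqrt{L/(\ell\Sigma)}$. By the Leibniz formula, $\Ex|z^{(i)}|_2^2=O(h^{2\beta-2i})$ for $i\le\beta$. Since $\sup_t|z_t^{(i)}|^2\le2|z^{(i)}|_2|z^{(i+1)}|_2$, we get in probability
\begin{align}
\sup_t|z^{(i)}_t|\longrightarrow0,\qquad i<\beta .\label{23}
\end{align}
The covariance function of $\xi^{(\beta)}$ is square integrable. So Chebyshev's inequality and \eqref{14} give, again in probability,
\begin{align}
\int_0^Tw_t\big(z_t^{(\beta)}\big)^2\dd t\longrightarrow\frac{L\,\Ex\,\xi^{(\beta)}(0)^2}{\ell\,\Sigma}\int_0^Tw_t\chi(t)^2\dd t<L .\label{24}
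\end{align}
Hence the event $E_\eps=\{F\in\FF\}$ has probability tending to one.

Give the statistician the whole trajectory of $V$. The observations are then equivalent, up to every time $t$, to
\begin{align}
\dd X^0_t=z_t\,\dd t+\eps\sigma(t)\,\dd W_t .\label{25}
\end{align}
This process can be realized as
$$\dd X^0_t=\eps\chi(t)\,h^{1/2}\,\dd\tilde X_{t/h}+\eps\sqrt{\sigma(t)^2-\chi(t)^2}\,\dd W'_t,$$
with an independent Wiener process $W'$. Thus $\hat F_t$ is a function of $V$, $W'$ and the observations \eqref{12} up to time $t/h$. Given these, the variable
$$\zeta_t=\eps h^{-j-1/2}\chi(t)\,\xi^{(j)}(t/h)$$
is normal with variance $h^{2k}s_t^2$, where $s_t^2=Le_A\chi(t)^2/(\ell\Sigma)$.

Among intervals of a given length, a normal law gives the largest mass to the one centered at its mean. Therefore, for every $K>0$ and a standard normal variable $\cal N$,
\begin{align}
\Ex\min\big\{h^{-2k}(\hat F_t-F^0_t-\zeta_t)^2,K\big\}\ge\Ex\min\{s_t^2{\cal N}^2,K\}.\label{26}
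\end{align}
The loss here is bounded and uniformly continuous. So the left side changes by $o(1)$, uniformly in $\hat F$, under each of the following operations:
\begin{itemize}
\item adding a term $o_P(h^k)$ to $\zeta_t$;
\item restricting the expectation to an event of probability $1-o(1)$;
\item changing the joint law of $(\xi,V,X)$ by $o(1)$ in total variation.
\end{itemize}
Since $z_t^{(j)}-\zeta_t=O_P(h^{k+1})$, letting $\eps\to0$ and then $K\to\infty$ gives
$$\liminf_{\eps\to0}h^{-2k}\,\Ex\big[(\hat F_t-F_t)^2;E_\eps\big]\ge s_t^2 .$$
The maximal risk is not less than the Bayes risk restricted to $E_\eps$. By Fatou's lemma,
$$\liminf_{\eps\to0}h^{-2k}\sup_{F\in\FF}\|\hat F-F\|^2\ge\frac{Le_A}{\ell\,\Sigma}\int_0^Tw_t\chi(t)^2\dd t .$$
Let $\chi\to\sigma$ in $L_2$ and $A\to\infty$. Proposition \ref{P1} and \eqref{15} give the required bound.

\medskip
{\it Short learning interval.} Here $j\ge1$, and then $(2j+1)/(jn)<2/(2j+1)$. Choose $\delta'<\delta$ strictly between these two numbers. Put $t_\eps=\eps^{\delta'}$ and $u_\eps=\eps t_\eps^{-j-1/2}$, so that $u_\eps\to0$.

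The targets $F^0$ and $F^0+u_\eps$ belong to $\FF$, and their signals differ by $u_\eps t^j/j!$. So the Kullback--Leibler divergence between the two laws of $X^{2t_\eps}$ is bounded. By the two-point inequality, at each $t\in[t_\eps,2t_\eps]$ the sum of the two mean square errors is at least $u_\eps^2/C$. The maximal risk is then at least $\eps^{2-2j\delta'}/C$, and $2-2j\delta'<4k/n$. \hfill$\square$

\bigskip
We return to the system \eqref{1}--\eqref{2}. Denote the unknown function by $\vartheta$, and put
\begin{align*}
\Theta_\nu=\Big\{\vartheta\in W_2^k:\ \sup_t|\vartheta(t)-\vartheta_0(t)|\le\nu,\quad|(\vartheta-\vartheta_0)^{(k)}|_2^2\le L\Big\}.
\end{align*}
Let $y_t=y_0\exp\int_0^ta(s)\dd s$, and let $y^0$ be this function for $\vartheta=\vartheta_0$. Write $m(\vartheta,t)=\Ex_\vartheta(Y_t|X^t)$.

We say that a quantity $\Gamma(\vartheta,t)$ has {\it exact risk} ${\cal R}\eps^\gamma$, attained by $\Gamma^\star$, if for all estimator-processes $\hat\Gamma$
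\begin{align*}
\lim_{\nu\to0}\,\liminf_{\eps\to0}\,\sup_{\vartheta\in\Theta_\nu}\eps^{-\gamma}\,\Ex_\vartheta\int_\tau^T\big(\hat\Gamma_t-\Gamma(\vartheta,t)\big)^2\dd t\ge{\cal R},
\end{align*}
and for $\hat\Gamma=\Gamma^\star$ there is equality, also with $\limsup$ in place of $\liminf$.

All the estimators below use the standard bank.

\medskip
{\bf Case} $a=\vartheta$. Replace $\dd X_t$ by $\dd X_t/f(t)$, and write $[x]=\max(x,1/\lambda)$. Let $\bar Y_t=\bar F(h_{l_*},t)$, computed with $j=0$. Let $m^\star$ be the adaptive estimator-process with $j=0$ and weight $[\bar Y_t]^{-2}$. Let $F^\star$ be the one with $j=1$ and weight $[m_t^\star]^{-2}$. In both, $\bar w=\lambda^2$. Put
$$a^\star_t=F_t^\star/[m^\star_t].$$

{\bf Case} $f=\vartheta$. Let $F^\star$ be the adaptive estimator-process with $j=0$ and weight $y_t^{-2}$, and put $f^\star_t=F^\star_t/y_t$.

\begin{theorem}\label{T3}
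Let $\sigma$ be continuous and positive, $b$ bounded, $y_0>0$, $L>0$ and $0<\delta<1$. Let $\vartheta_0\in W_2^k$, where $k$ is an integer and $1\le k<r$.
\begin{enumerate}
\item Suppose that $a=\vartheta$ and that $f$ is known, continuous and nonvanishing. Put $\Sigma=\int_0^T\sigma(t)^2(f(t)y_t^0)^{-2}\dd t$.
\begin{enumerate}
\item The normalized filter $m(\vartheta,t)/y_t^0$ has exact risk
$${\cal R}_{k+1,0}(L,\Sigma)\,\eps^{\frac{4k+4}{2k+3}},$$
attained by $m^\star_t/y^0_t$.
\item If $\delta<3/(2k+3)$, then $a(t)$ has exact risk
$${\cal R}_{k,1}(L,\Sigma)\,\eps^{\frac{4k}{2k+3}},$$
attained by $a^\star$. If $\delta>3/(2k+3)$, then no estimator-process attains this rate uniformly on any $\Theta_\nu$.
\end{enumerate}
\item Suppose that $f=\vartheta$ and that $y_0$ and $a\in{\cal C}^k$ are known. Put $\Sigma=\int_0^T\sigma(t)^2y_t^{-2}\dd t$. Then $f(t)$ has exact risk
$${\cal R}_{k,0}(L,\Sigma)\,\eps^{\frac{4k}{2k+1}},$$
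attained by $f^\star$.
\end{enumerate}
\end{theorem}
{\bf Proof.} We have
$$Y=y+\eps\eta,\qquad\eta_t=y_t\int_0^t\frac{b(s)}{y_s}\,\dd V_s .$$
The set $\Theta_\nu$ is bounded in $W_2^k$, so its elements are uniformly H\"older of order $1/2$. Hence the Gaussian processes $\eta$ and $\vartheta\eta$ are uniformly regular. Also $\Ex(m(\vartheta,t)-Y_t)^2\le\eps^2\Ex\eta_t^2$. So $m(\vartheta,t)$, $Y_t$ and $y_t$ are interchangeable at our rates. By the interpolation inequality for derivatives,
\begin{align}
\lim_{\nu\to0}\,\sup_{\vartheta\in\Theta_\nu}\,\sup_t|(\vartheta-\vartheta_0)^{(i)}(t)|=0,\qquad i<k .\label{27}
\end{align}

{\it Part 1, upper bounds.} After division by $f$ the noise coefficient is $\sigma/|f|$. For a polynomial $P$ we have
\begin{align}
y^{(k+1)}/y=\vartheta^{(k)}+P(\vartheta,\dots,\vartheta^{(k-1)}).\label{28}
\end{align}
By \eqref{27}, on $\Theta_\nu$ this gives $|(y-y^0)^{(k+1)}/y^0|_2^2\le L_\nu$, where $L_\nu\to L$ as $\nu\to0$. Therefore Proposition \ref{P2} applies, with weight $(y^0)^{-2}$ and radius $L_\nu$, to two targets:
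\begin{itemize}
\item $Y=y+\eps\eta$, with $j=0$ and smoothness $k+1$;
\item $\vartheta Y=y'+\eps\vartheta\eta$, with $j=1$ and smoothness $k$.
\end{itemize}
In both cases the remainder in \eqref{19} is negligible, even with $\bar w=\lambda^2$.

We must compare the random weights with $(y^0)^{-2}$. The variable $\bar Y_t-y_t$ is Gaussian with mean and variance $O(\eps)$, and $|m^\star_t-\bar Y_t|\le\lambda\sqrt\eps$. So for either random weight $w$ and any $\kappa>0$, uniformly in $t$ and $\vartheta$,
$$\Pb_\vartheta\big(|w_ty_t^2-1|>\kappa\big)\le Ce^{-1/(C\eps)}.$$
The errors of the adaptive estimators and of the kernel estimators used in Proposition \ref{P2} have fourth moments bounded by a power of $1/\eps$. By the Cauchy--Schwarz inequality the exceptional event contributes $o(\eps^2)$ to their risks. Since $|\ln(y_t/y_t^0)|\le\nu T$, we may pass between $w$ and $(y^0)^{-2}$, in either direction, at the cost of a factor $e^{2\nu T}+o(1)$ and a term $o(\eps^2)$.

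Now \eqref{19} and Proposition \ref{P2} give the upper bound in (a). They also give the bound in (b) for the first term of
$$a^\star_t-\vartheta(t)=\frac{F^\star_t-\vartheta(t)Y_t}{[m_t^\star]}+\vartheta(t)\,\frac{Y_t-[m^\star_t]}{[m^\star_t]} .$$
For small $\eps$ the second term is at most $C\lambda(|m_t^\star-y_t|+\eps|\eta_t|)$ in modulus. By (a) it is negligible.

\medskip
{\it Part 1, lower bounds.} Take $z$ from \eqref{22}, with $\beta=k+1$, weight $(y^0)^{-2}$ and noise coefficient $\sigma/|f|$. Use $j=0$ for (a) and $j=1$ for (b). Put $y=y^0+z$ and $\vartheta=y'/y$.

By \eqref{23}, the derivatives of $\vartheta-\vartheta_0$ of orders $0,\dots,k-1$ tend to zero uniformly, in probability. By \eqref{28},
$$|(\vartheta-\vartheta_0)^{(k)}-z^{(k+1)}/y^0|_2\longrightarrow0$$
in probability. In view of \eqref{24}, the event $\{\min y>0,\ \vartheta\in\Theta_\nu\}$ has probability tending to one. Outside it we set $\vartheta=\vartheta_0$.

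Let $Y^0$ and $\eta^0$ correspond to $\vartheta_0$; they are functions of $V$. On our event the signal is
$$Y=Y^0+z+\eps(\eta-\eta^0).$$
Given $(\xi,V)$, removing the last term changes the law of the observations by a Kullback--Leibler divergence of at most $C|\eta-\eta^0|_2^2$. The conditional mean of this quantity given $\xi$ is at most $C\sup_tz_t^2$, which tends to zero in probability. So, up to $o(1)$ in total variation, we are in the model \eqref{25}.

Finally, with $h=h_\eps$,
\begin{align*}
m(\vartheta,t)-y_t^0&=\zeta_t+o_P(h^{k+1})&&\text{in (a)},\\
y_t^0\big(\vartheta(t)-\vartheta_0(t)\big)&=\frac{y_t^0}{y_t}\big(z_t'-\vartheta_0(t)z_t\big)=\zeta_t+o_P(h^k)&&\text{in (b)}.
\end{align*}
The argument following \eqref{26} gives both lower bounds.

For $\delta>3/(2k+3)$, compare $\vartheta_0$ and $\vartheta_0+u_\eps$ as in the proof of Theorem \ref{T2}. By Gronwall's lemma $\Ex(Y_t-Y_t^0)^2\le Cu_\eps^2t^2$, so the divergence is again bounded.

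\medskip
{\it Part 2.} The target is $\vartheta Y=\vartheta y+\eps\vartheta\eta$, with $j=0$. By the Leibniz formula and \eqref{27}, $|((\vartheta-\vartheta_0)y)^{(k)}/y|_2^2\le L_\nu$ with $L_\nu\to L$. The upper bound follows from Proposition \ref{P2} and \eqref{19}.

For the lower bound take $\vartheta=\vartheta_0+z/y$, with $\beta=k$ and weight $y^{-2}$ in \eqref{22}. By \eqref{23}--\eqref{24}, it belongs to $\Theta_\nu$ with probability tending to one. The signal is $\vartheta_0Y+z+\eps z\eta/y$. The last term is removed as before, and \eqref{26} applies. \hfill$\square$

\bigskip
Theorem \ref{T1} also gives sharp adaptation on classes for which the minimax constant is not known. For a set $\FF$ of deterministic targets, put $\rho_\eps(\FF)=\inf_{\hat F}\sup_{F\in\FF}\|\hat F-F\|^2$.

\begin{proposition}\label{P3}
In \eqref{4} let $b=0$, let the initial values be zero, and let $\sigma,w$ be known and satisfy ${\mathscr A}_1$. Let $\FF_1,\FF_2,\dots$ be convex sets of functions containing zero. Suppose that for some $\alpha_i>0$ with $\alpha_i+j\ge1$, some $c_i,C_i>0$ and all small $\eps$,
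$$\sup_{F\in\FF_i}B(h)\le C_ih^{\alpha_i},\qquad\rho_\eps(\FF_i)\ge c_i\,\eps^{4\alpha_i/(2\alpha_i+2j+1)}.$$
Then there is one estimator-process $F^\star$ such that
$$\sup_{F\in L\FF_i}\|F^\star-F\|^2=(1+o(1))\,\rho_\eps(L\FF_i)$$
for all $L>0$ and all $i$ with $j\delta<(2j+1)/(2\alpha_i+2j+1)$.
\end{proposition}
{\bf Proof.} For $L'\ge L$ we have
$$\rho_\eps(L\FF_i)\le\rho_\eps(L'\FF_i)\le(L'/L)^2\rho_\eps(L\FF_i).$$
The first inequality follows by inclusion. For the second, multiply the observations by $L/L'$ and add independent noise to restore its level. Apply an estimator-process for $L\FF_i$, multiply the result by $L'/L$, and average over the added noise.

For each $i\le\lambda$ and each $L'=s/\lambda$ with integer $1\le s\le\lambda^2$, put in the bank an estimator-process which is minimax on $L'\FF_i$ up to a factor $1+\eps$. The remainder in \eqref{19} is $o(\sqrt{\rho_\eps(L\FF_i)})$, and the assertion follows. \hfill$\square$

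\medskip
The two hypotheses hold for H\"older balls of order $\alpha_i\le r$. The second is then the classical lower bound on the rate, valid even for estimators which use the future.

\section{Two examples}

We solve \eqref{10} in the two cases needed for Theorem \ref{T3}. For comparison, Pinsker's constant for estimators which see the whole trajectory \cite{P80}, \cite{CT} has the form \eqref{11} with $\ell$ replaced by
$$\ell^{P}_{k,j}=\frac{k}{\pi n\,(k+2j+1)}.$$
So the restriction to the past costs exactly as much as multiplying the variance of the noise by $\ell_{k,j}/\ell^P_{k,j}$.

\medskip
{\bf Example 1.} Let $j=0$. This is the case of unknown $f$ and of the adaptive filter. Then $q=1$ and
\begin{align*}
\ell_{k,0}=\frac{2k}{\pi(2k+1)},\qquad
{\cal R}_{k,0}(L,\Sigma)=\big[(2k+1)L\big]^{\frac1{2k+1}}\Big[\frac{2k\Sigma}{\pi}\Big]^{\frac{2k}{2k+1}}.
\end{align*}
Here $\ell_{k,0}/\ell^P_{k,0}=2k+2$.

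\medskip
{\bf Example 2.} Let $j=1$. This is the case of unknown $a$. By \eqref{9}, the equation \eqref{10} reads $q(p)=p+\mu_0$. The function $U$ is supported on an interval $[-\Omega,\Omega]$. Writing $\mu_0=c\,\Omega$, we have $\Omega^{2k}=1+c^2$ and
\begin{align*}
c=\frac1\pi\int_0^1\ln\frac{x^2+c^2}{(1+c^2)\,x^{2k+2}}\,\dd x=\frac2\pi\Big(k+c\arctan\frac1c\Big).
\end{align*}
This is the equation $c\arctan c=k$, which has one positive root. Further,
\begin{align*}
\ell_{k,1}=\frac{\Omega^3}{\pi}\Big(\frac13+c^2-\frac{1+c^2}{2k+3}\Big)=(1+c^2)^{\frac3{2k}}\,\frac{2k+6(k+1)c^2}{3\pi(2k+3)},
\end{align*}
and \eqref{11} becomes \eqref{3}.

For $k=1$ we find $c\approx1.162$ and ${\cal R}_{1,1}\approx1.903\,L^{3/5}\Sigma^{2/5}$. The ratio $\ell_{1,1}/\ell^P_{1,1}$ is about $87.5$, against $4$ in Example 1. The future observations are thus much more valuable for the hidden coefficient than for the observed one.

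\section{Discussion}

The term $\eps^{k/(k+j)}$ in \eqref{19} cannot be removed on the Sobolev class. Take $z_t=\eps h^{-1/2}\psi((t-T/2)/h)$ with $h=K\eps^{1/(k+j)}$ and $K$ large. The targets $F^0$ and $F^0+z^{(j)}$ then belong to $\FF$ for small $\eps$. Their distance is of order $\eps^{k/(k+j)}$, and the divergence between their laws is bounded. If the bank consists of these two functions, its best member makes no error, while every estimator makes an error of that order for one of them.

\bigskip
Theorem \ref{T1} allows random targets, so it applies to banks of Kalman--Bucy or nonlinear filters. The usual weighting of a bank by likelihoods \cite{Ma} compares the filters by their predictions of the observed signal. The recurrence \eqref{17} compares them by their errors in the hidden quantity, and none of the models has to be correct. For example, let $j=1$ and let $F$ be a Wiener process. The root mean square error of the optimal filter is of order $\eps^{1/4}$, while for $\delta\le2/3$ the remainder in \eqref{19} is $O(\eps^{1/3}\lambda^{3/2})$.

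\bigskip
Several questions remain open. Our risks are integrated in time, the explicit constants are for integer $k$, and the filter is judged by its relative error. We do not treat the critical value $\delta=3/(2k+3)$. If $a$ and $f$ are both unknown, the limit system determines only the product $f(t)y_t$, so a further restriction on the model is needed.

\begin{thebibliography}{99}

\bibitem{CT} Cavalier, L. and Tsybakov, A.B. (2002) Sharp adaptation for inverse problems with random noise. {\it Probab. Theory Related Fields}, 123, 323--354.

\bibitem{CBL} Cesa-Bianchi, N. and Lugosi, G. (2006) {\it Prediction, Learning, and Games.} Cambridge University Press.

\bibitem{CKL} Chow, P.-L., Khasminskii, R. and Liptser, R. (1997) Tracking of signal and its derivatives in Gaussian white noise. {\it Stochastic Process. Appl.}, 69, 259--273.

\bibitem{Du} Duren, P.L. (1970) {\it Theory of $H^p$ Spaces.} Academic Press, N.Y.

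\bibitem{EP} Efromovich, S.Yu. and Pinsker, M.S. (1984) A learning algorithm for nonparametric filtering. {\it Autom. Remote Control}, 45, 1434--1440.

\bibitem{GN} Goldenshluger, A. and Nemirovski, A. (1997) On spatially adaptive estimation of nonparametric regression. {\it Math. Methods Statist.}, 6, 135--170.

\bibitem{GL} Goldentayer, L. and Liptser, R. (2006) On-line tracking of a smooth regression function. {\it Statist. Inference Stoch. Processes}, 9, 17--30.

\bibitem{GP} Golubev, G.K. and Pinsker, M.S. (1983) Minimax extrapolation of sequences. {\it Probl. Inform. Transm.}, 19, 275--283.

\bibitem{HY} Hart, J.D. and Yi, S. (1998) One-sided cross-validation. {\it J. Amer. Statist. Assoc.}, 93, 620--631.

\bibitem{KL} Khasminskii, R. and Liptser, R. (2003) On-line estimation of a smooth regression function. {\it Theory Probab. Appl.}, 47, 541--550.

\bibitem{K23} Kutoyants, Yu.A. (2023) Hidden ergodic Ornstein--Uhlenbeck process and adaptive filter. arXiv:2304.08857.

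\bibitem{K25} Kutoyants, Yu.A. (2025) Adaptive Kalman filter for systems with unknown initial values. arXiv:2512.15810.

\bibitem{KZ} Kutoyants, Yu.A. and Zhou, L. (2019) On parameter estimation of the hidden Gaussian process in perturbed SDE. arXiv:1904.09750.

\bibitem{Ma} Magill, D.T. (1965) Optimal adaptive estimation of sampled stochastic processes. {\it IEEE Trans. Automat. Control}, 10, 434--439.

\bibitem{MW} Moon, T. and Weissman, T. (2009) Universal FIR MMSE filtering. {\it IEEE Trans. Signal Process.}, 57, 1068--1083.

\bibitem{NW} No, A. and Weissman, T. (2014) Minimax filtering regret via relations between information and estimation. {\it IEEE Trans. Inform. Theory}, 60, 4832--4847.

\bibitem{P80} Pinsker, M.S. (1980) Optimal filtration of square-integrable signals in Gaussian noise. {\it Probl. Inform. Transm.}, 16, 120--133.

\bibitem{Poor} Poor, H.V. (1980) On robust Wiener filtering. {\it IEEE Trans. Automat. Control}, 25, 531--536.

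\bibitem{Sn} Snyder, D.L. (1966) Optimum linear filtering of an integrated signal in white noise. {\it IEEE Trans. Aerospace Electron. Systems}, 2, 231--232.

\bibitem{WO} Weinberger, M.J. and Ordentlich, E. (2002) On delayed prediction of individual sequences. {\it IEEE Trans. Inform. Theory}, 48, 1959--1976.

\bibitem{YJ} Yovits, M.C. and Jackson, J.L. (1955) Linear filter optimization with game theory considerations. {\it IRE National Convention Record}, part 4, 193--199.

\end{thebibliography}
\end{document}
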